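\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\hg}{\mathrm{ht}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Adm}{\mathit{Adm}}

\title{Decidability of Prefix-Vocabulary Classes modulo Clark's Equational Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monadic first-order logic with equality becomes decidable when function symbols
are required to obey Clark's equational theory. We find all restrictions on the
quantifier prefix and the vocabulary that give decidability modulo this theory.
Equality is allowed, and the set of constructors is finite and does not consist
of constants alone. There are five decidable cases. Three are known:
existential sentences, sentences without uninterpreted symbols, and monadic
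languages. The two new cases admit predicates of any arity, but no
uninterpreted function symbols. They are the prefixes
$\exists^*\forall\exists^*$ over constructors of arity at most one, and the
prefixes $\exists^*\forall\exists$ over arbitrary constructors. Every class not
contained in one of the five is undecidable. If some constructor is a constant,
the same classification holds for Herbrand models.
\end{abstract}

\noindent{\em Keywords:} Clark's equational theory, term algebras, Herbrand
models, classical decision problem, decidability

\section{Introduction}

The decidable {\em prefix-vocabulary classes} of first-order logic have been
completely determined, see \cite{bgg}. Function symbols and equality combine
badly there. The prefixes $\exists^*\forall\exists^*$ are decidable with
arbitrary function symbols and no equality, and also with equality and one unary
function symbol \cite{shelah}. But with equality and either two unary function
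symbols or a binary one, a single universal quantifier is already undecidable
\cite{gurevich}.

In logic programming, and in reasoning about algebraic datatypes, function
symbols are {\em constructors}. They satisfy Clark's equational theory $CET$
\cite{clark}, and this moves the boundary. Without predicates the logic is
decidable \cite{malcev, maher}, while with unrestricted uninterpreted symbols it
is not, see \cite{kovacs}. Haykazyan \cite{haykazyan} proved that it is
decidable when all predicates and all non-constant constructors are unary, and
deduced that Clark's completion semantics is decidable for monadic programs. It
is natural to ask which other restrictions have this effect.

Our main result (Theorem \ref{main}) answers this for all prefix-vocabulary
classes with equality, over any finite set of constructors that are not all
constants. Apart from existential sentences and the two decidable cases just
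mentioned, there are exactly two maximal decidable cases. Both allow predicates
of any arity and exclude uninterpreted function symbols:
\begin{itemize}
\item the prefixes $\exists^*\forall\exists^*$, if all constructors have arity
at most one;
\item the prefixes $\exists^*\forall\exists$, for arbitrary constructors.
\end{itemize}
In contrast, $\forall\exists\exists$ is undecidable with one binary constructor
and one unary predicate. The boundary is the same for Herbrand models.

The second case is the hard one. Terms such as $f(x,y)$ link unrelated parts of
a model, so the decomposition into trees used in \cite{haykazyan} is not
available. Nor can witnesses be duplicated at will. The conditions
$p_0(x) \to x = z$ and
$p_{i+1}(x) \to \exists y\,(p_i(f(x,y)) \lor p_i(f(y,x)))$ confine $p_n$ to the
at most $2^n$ subterms of $z$ at depth $n$. We show that the depth to which such
constraints matter can be computably bounded.

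The closest predecessor of the first case is the theorem of Eiter, Gottlob and
Gurevich \cite{egg} that existential second-order sentences with first-order
prefix $\exists^*\forall\exists^*$ define regular sets of finite strings.
Setting aside the few elements that have no substitutes is a familiar device,
see \cite{gkv}. The factorisation of one-variable terms is taken from
\cite{comon, seidl}, where it is applied to clauses without equality. As in
\cite{haykazyan}, the algorithms ultimately rest on Rabin's theorem
\cite{rabin}.

Section 2 fixes the terminology and Section 3 studies one-variable terms in
models of $CET$. Sections 4 and 5 treat the two new cases. Section 6 proves the
undecidability results and the classification, and Section 7 lists what remains
open.

\section{Preliminaries}

Let $\Sigma$ be a finite set of function symbols, called {\em constructors}, at
least one of which has positive arity. We call $\Sigma$ {\em unary} if no
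constructor has arity above one. Formulas may also contain equality, interpreted
as identity, and {\em uninterpreted} predicate and function symbols of positive
arity. Uninterpreted constants are represented by leading existential
quantifiers.

The theory $CET$ says that the constructors are injective, that their ranges are
disjoint, and that $t \neq x$ whenever $x$ is a proper subterm of the
$\Sigma$-term $t$. A sentence is {\em satisfiable} if it has a model satisfying
$CET$. It is {\em Herbrand satisfiable} if it has a model whose $\Sigma$-reduct
is the algebra of ground $\Sigma$-terms. Whenever we speak of Herbrand models,
$\Sigma$ is assumed to contain a constant. All structures may and will be taken
countable.

A {\em cell} is an equation $f(a_1,\dots,a_n) = a$ between elements, with
$f \in \Sigma$. It has {\em arguments} $a_1,\dots,a_n$ and {\em value} $a$. A
{\em partial algebra} is a set together with a set of cells, no two of which
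have the same left side. It is {\em locally free} if each element is the value
of at most one cell and the relation leading from arguments to values has no
cycles. It is {\em well-founded} if that relation is well-founded. The models of
$CET$ are precisely the total locally free algebras.

The {\em free completion} of a locally free partial algebra $B_0$ is obtained by
giving each undefined left side a fresh value, and repeating this $\omega$ times.
It is a model of $CET$, and it is well-founded if $B_0$ is. The {\em height}
$\hg(e)$ is $0$ for $e \in B_0$. Otherwise it is one more than the largest
height of an argument of the cell with value $e$.

We regard cells as tuples of a relational structure. Totality, local freeness,
well-foundedness and being the Herbrand algebra are then expressible in monadic
second-order logic. We need the following consequence of Rabin's theorem.

\begin{theorem}[see \cite{courcelle}]
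\label{tw}
Given a number $k$ and a monadic second-order sentence in a finite relational
vocabulary, one can decide whether the sentence has a countable model of
tree-width at most $k$.
\end{theorem}

When a sentence is under discussion, a quantity is called {\em bounded} if it
has an upper bound computable from $\Sigma$ and the sentence, independently of
the model.

Finally, consider a quantifier-free formula in the scope of $\forall x$. Put it
in negation normal form, replace each $t \neq t'$ by $\lnot E(t,t')$ for a new
predicate $E$, and add the conjunct $E(x,x)$. In the sentences of Sections 4 and
5 this preserves both kinds of satisfiability. We may thus assume there that
{\em equations occur only positively}. Such a formula remains true as long as
its true equations remain true and its predicate atoms keep their truth values.

\section{Contexts in Models of Clark's Equational Theory}

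Let $A$ be a model of $CET$. Terms may contain elements of $A$ as {\em
parameters}. They are always kept reduced, that is, each subterm without
variables is replaced by its value.

Equations between such terms are solved by the usual unification algorithm with
two more rules. An equation between distinct parameters fails. An equation
$c = f(t_1,\dots,t_n)$ is replaced by $c_1 = t_1,\dots,c_n = t_n$ if
$f(c_1,\dots,c_n) = c$ is a cell of $A$, and fails if there is no such cell. For
a solvable system the algorithm returns an equivalent {\em solved form}, a
substitution that turns each equation into an identity of reduced terms. The
number of steps, and of cells consulted, is computably bounded in the size of
the system. The solved form implies the system in every algebra that contains
the parameters and the cells consulted.

A {\em context} is a term with exactly one variable, possibly repeated, whose
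name is immaterial. Contexts are composed by substitution and define injective
functions. A context is {\em prime} if it is neither a variable nor a
composition of two contexts that are not variables. A context of depth $n$ is a
composition of at most $n$ primes.

For a finite set $U$ of contexts, let $\Gamma(U)$ be the finite set of primes
$u$ such that some subterm of a member of $U$ has the form $v \circ u \circ v'$.
Write $\Gamma = \Gamma(U)$. A {\em $\Gamma$-word} is a possibly empty sequence
of members of $\Gamma$, and we use the same name for its composition. Members of
$U$ are $\Gamma$-words. Every subterm of a $\Gamma$-word is a parameter or a
$\Gamma$-word. Indeed, if $u'$ is a subterm of $u$ containing the variable, then
$u' \circ v'$ is a subterm of $v \circ u \circ v'$.

For $u = f(u_1,\dots,u_n) \in \Gamma$ and $a \in A$, we call
$f(u_1(a),\dots,u_n(a)) = u(a)$ a {\em $\Gamma$-cell at $a$}. These cells
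suffice to evaluate all $\Gamma$-words. The {\em $\Gamma$-graph} has an edge
labelled $u$ from $a$ to $u(a)$, for all $a \in A$ and $u \in \Gamma$. An element
is a {\em root} if it has no incoming edge and a {\em collision} if it has more
than one. Distances, balls and components ignore the direction of edges.

\begin{proposition}
\label{graph}
\begin{enumerate}
\item[(a)] The $\Gamma$-graph has degree at most $2|\Gamma|$, no directed
cycles, and at most $|\Gamma|^2$ collisions.
\item[(b)] Let $f$ have arity at least two and let the members of $\Gamma$ have
depth at most $\ell$. If $a$ and $b$ are not parameters of $\Gamma$ and their
distance exceeds $2\ell$, then $f(a,b,\dots,b)$ is a root.
\item[(c)] Let $K \subseteq A$ be finite. Suppose that every tuple of a
relational structure on $A$ lies in the union of $K$ and some ball of radius
$r$. Then its tree-width is at most a computable function of $|\Gamma|$, $|K|$
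and $r$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Only the last claim needs proof (compare \cite[Lemma 2]{seidl}). We show
that $u(x) = u'(y)$ has at most one solution if $u \neq u'$ are primes.
Otherwise its solved form leaves a variable free, say $y$. Then it binds $x$ to
a context $v(y)$ with $u \circ v = u'$. As $u'$ is prime, $v$ is a variable and
$u = u'$.

(b) If $f(a,b,\dots,b) = u(w)$ with $u \in \Gamma$, then $a$ and $b$ are values
at $w$ of $\Gamma$-words of length at most $\ell$.

(c) Deleting the collisions leaves a forest. Attach to each of its vertices the
bag consisting of its ball of radius $r$ in the forest, the set $K$, and all
elements within distance $2r$ of a collision. Joining the trees arbitrarily
gives a tree decomposition.
\end{proof}

\section{Decidability for Unary Constructors}

We begin with a way of moving distant witnesses into a set of bounded size. The
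first step is the standard construction of representative families, in the
manner of \cite{erdos, monien}.

\begin{proposition}
\label{repr}
Let $F$ be a set of $m$-tuples and $r \ge 1$. There is $F' \subseteq F$, of size
computably bounded in $m$ and $r$, with the following property. For every
$q \in F$ and every set $Y$ with $|Y| \le r$ there is $q' \in F'$ each entry of
which either equals the corresponding entry of $q$ or lies outside $Y$.
\end{proposition}

\begin{proof}
Use induction on $m$, the case $m = 0$ being trivial. Suppose $F$ has $mr+1$
tuples any two of which differ in every place. At most $mr$ of them meet $Y$, so
they can serve as $F'$. Otherwise take a maximal set of such tuples. Each member
of $F$ agrees with one of them in some place. Hence $F$ is covered by at most
$m^2r$ sets, in each of which one place is constant. Apply the induction
hypothesis to each set, ignoring that place.
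\end{proof}

Now consider a countable set $I$ of {\em requests}. Each request $i$ has one of
$n$ colours, two sets $O_i$ and $X_i$ of at most $d$ elements, and a tuple $q_i$
whose length is at most $d$ and depends only on the colour. Assume that each
element belongs to at most $d$ of the sets $O_i$. In the applications $O_i$ holds
the elements that must stay in place, $q_i$ those that may be replaced, and
$X_i$ those to be avoided. Given a colour-preserving map $\pi : I \to I$, put
$q'_i = q_{\pi(i)}$. An entry of $q'_i$ is {\em new} if it differs from the
corresponding entry of $q_i$. We treat tuples as sets when convenient.

\begin{proposition}
\label{move}
There is a colour-preserving map $\pi$, whose image has size computably bounded
in $n$ and $d$, such that for every $o \in O_i$ and every new entry $e$ of $q'_i$:
\begin{enumerate}
\item[(a)] $e \notin X_i$, and $O_i$ is disjoint from $q'_i$;
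\item[(b)] for $j \neq i$, the set $O_j \cup q'_j$ does not contain both $o$ and
$e$;
\item[(c)] for any $j$, if $O_j \cup q_j$ contains both $o$ and $e$, then so does
$q_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Proposition \ref{repr} with $r = 6d^3$ to the tuples of each colour. Let
$J$ contain one request for each tuple selected, and let $K$ be the set of
entries of these tuples.

Say that $j$ {\em supports} $i$ if $q_j$ meets $O_i$. A request supports at most
$d^2$ requests. Let $S$ initially consist of the requests $j$ with
$O_j \cap K \neq \emptyset$ and all requests that they support. As long as some
request outside $S$ has more than $d^2$ supporters in $S$, add it to $S$. Each
addition decreases the number of pairs $(j,i)$ in which $j \in S$ supports
$i \notin S$. So the process stops, and $|S|$ is computably bounded. Put
$\pi(i) = i$ for $i \in S$.

Treat the other requests one at a time. Call $j$ a {\em neighbour} of $i$ if
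$O_j$ meets $O_i$. Let $Y_i$ be the union of $X_i$, of the sets $O_j \cup q_j$
for all neighbours $j$ and all supporters $j \in S$ of $i$, and of the tuples
$q'_j$ for all neighbours treated earlier. Then $|Y_i| \le d + 5d^3 \le r$.
Choose $\pi(i) \in J$ of the colour of $i$ so that no new entry of $q'_i$ lies in
$Y_i$.

Let $o$ and $e$ be as in the statement. Then $i \notin S$,
$q'_i \subseteq K$, $O_i \cap K = \emptyset$ and $e \notin Y_i$. This gives (a).

Suppose (b) fails for $j$. If $j \in S$, then $q'_j = q_j$ and $j$ is a neighbour
or a supporter of $i$. Hence $e \in Y_i$, which is false. If $j \notin S$, then
$q'_j \subseteq K$ and $O_j \cap K = \emptyset$, so $o \in O_j$ and $e \in q'_j$.
Thus $j$ is a neighbour of $i$ and $e \notin q_j$. Then $e$ is new for both
requests, and the one treated later would have avoided it.

In (c) we cannot have $o \in O_j$, since then $e \in Y_i$. So $j$ supports $i$. If
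$e \in O_j$, then $O_j$ meets $K$ and $i$ was put in $S$ at the start. Hence
$e \in q_j$.
\end{proof}

The next theorem contains the decidability theorem of \cite{haykazyan}, as the
case where $G$ is trivial.

\begin{theorem}
\label{unary}
Satisfiability and Herbrand satisfiability are decidable for sentences
$F \land G$ over unary $\Sigma$ and without uninterpreted function symbols, where
$F$ has only unary predicates and $G$ has a prefix in
$\exists^*\forall\exists^*$.
\end{theorem}

\begin{proof}
Let $G$ be $\exists \bar z\, \forall x\, \exists \bar y\, \varphi$, with
equations occurring positively, and let $\ell$ bound the depth of its terms. Take
a model $A$ of $F \land G$ and $CET$, and replace $\bar z$ by suitable
parameters. Let $\Gamma$ consist of the contexts $f(x)$ for the constructors $f$
of arity one.

The requests are the elements $a \in A$. For $x = a$ choose values of $\bar y$
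that satisfy $\varphi$. Link two of the variables $x, \bar y$ if their values are
at distance at most $2\ell$. A term is {\em near} if it contains a variable
connected to $x$ by links. Let $O_a$ consist of the values of the near terms of
$\varphi$. Let $q_a$ list the values of its other terms, including the other
variables and the parameters, and let $X_a = \emptyset$. The colour records the
near variables, the equalities between entries of $q_a$, and the truth values of
the predicate atoms with no near argument. Since $O_a$ lies within bounded
distance of $a$, Proposition \ref{move} applies with bounded $n$ and $d$.

Form a new assignment for $a$ by giving the variables that are not near their
values for $\pi(a)$. A true equation between a near term and a term that is not
near has a parameter on one side, and so is unaffected. The other true equations
are unaffected or are preserved by the colour.

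For every predicate atom of $\varphi$, the request $a$ {\em demands} that the
atom have its old truth value under the new assignment. If the atom has no near
argument or no new argument, the demand is met in $A$. This covers all unary
atoms. Otherwise, by (b), no other request makes a demand on the same tuple. If
$a$ itself does so through a second atom with the same predicate, then by (a) and
the colour both atoms had the same arguments under the old assignment. So the
demands never conflict.

Keep the unary predicates, and let the others hold exactly where truth is
demanded. The result is a model of $F \land G$ on the same algebra. Its
tree-width is bounded, by Proposition \ref{graph}(c) with $K$ the set of entries
of the tuples $q'_a$. Now apply Theorem \ref{tw}.
\end{proof}

\section{Decidability for Arbitrary Constructors}

In this section we consider, slightly more generally than needed, sentences
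$$\psi = \exists \bar z \bigwedge_{\varphi \in \Phi} \forall x\, \exists y\,
\varphi,$$
where $\Phi$ is a finite set of quantifier-free formulas without uninterpreted
function symbols. We assume that equations occur positively. For unary $\Sigma$
Theorem \ref{unary} applies, so we fix a constructor $f$ of arity at least two
and put $s(x) = f(x,\dots,x)$.

Models of $CET$ now have infinite tree-width, so we work with partial ones. A
{\em certificate} for $\psi$ is a locally free partial algebra $P$, with
interpretations of the predicates, values $\bar c$ for $\bar z$, and a subset
$Q$, such that:
\begin{itemize}
\item for all $a \in P$ and $\varphi \in \Phi$ there is $b \in P$ such that all
terms of $\varphi(\bar c,a,b)$ are defined and $\varphi(\bar c,a,b)$ holds;
\item $Q$ is disjoint from $\bar c$, a cell has its value in $Q$ if and only if
it has an argument in $Q$, and exactly one element $r$ of $Q$ is not the value of
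a cell.
\end{itemize}
It is a {\em Herbrand certificate} if moreover $P$ is well-founded, all constants
of $\Sigma$ are defined and $s$ is total. These properties are expressible in
monadic second-order logic.

\begin{proposition}
\label{sound}
If $\psi$ has a certificate, then it is satisfiable. If it has a Herbrand
certificate of finite tree-width, then it is Herbrand satisfiable.
\end{proposition}

\begin{proof}
We extend $P$ in steps. At each step take an undefined left side and add a fresh
copy $Q'$ of $Q$. Add also the copies of all cells and true atoms of the original
$P$ that involve $Q$, leaving elements of $P \setminus Q$ as they are. Give the
chosen left side the copy of $r$ as its value.

Every copied cell has an argument and its value in $Q'$, so the result is again a
locally free partial algebra. The map from $P$ that copies $Q$ and fixes
everything else is injective, fixes $\bar c$, and preserves cells and the truth
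values of atoms. Hence the elements of $Q'$ have witnesses, and no later step
takes a witness away. If every undefined left side is eventually treated, the
union is a model of $CET$ and $\psi$.

For a Herbrand certificate we make a preliminary step. Call an element {\em
ground} if it is the value of a ground term. There are infinitely many ground
elements, as $s$ is total. Infinitely many left sides $f(a,b,\dots,b)$ with $a,b$
ground are undefined, for otherwise $P$ would contain an infinite clique. Make
each element that is not a value the value of its own such left side. By
well-foundedness all elements are now ground. Each is the value of exactly one
cell, so there are no cycles. Now proceed as before, still copying from the
original $P$. The elements of each copy are ground too, so the union is the
Herbrand algebra.
\end{proof}

For the converse, fix a model $A$ of $CET$ and $\psi$, and replace $\bar z$ by
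suitable parameters $\bar c$. Let $T$ consist of $x$, $y$, $s(x)$ and all terms
occurring in $\Phi$, subterms included. A term is {\em mixed} if it contains both
$x$ and $y$. Let $\Gamma = \Gamma(U)$, where $U$ is the set of contexts in $T$.
Unless stated otherwise, roots and distances refer to $\Gamma$.

\begin{proposition}
\label{cond}
There are a bounded number $\ell$, a set $C \subseteq A$ of bounded size, and a
set $\Delta$ of cells of $A$ with all their elements in $C$, for which the
following holds. Let $\theta(x,y)$ be an equation between members of $T$, or a
formula $\exists w\; t(x,y) = u(w)$ with $t \in T$ mixed and $u \in \Gamma$. If
$\theta(a,b)$ holds in $A$, then $(a,b)$ satisfies a conjunction of
{\em conditions}
$$x = c, \qquad y = c, \qquad \exists w\,(x = v(w) \land y = v'(w))$$
that implies $\theta$ in every algebra containing $C$ and $\Delta$. Here
$c \in C$, and $v, v'$ are $\Gamma$-words of total length at most $\ell$.
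\end{proposition}

\begin{proof}
Consider first a solvable equation in two variables, all of whose one-variable
subterms are $\Gamma$-words. Until a variable is eliminated, unification produces
only subterms and parameters. So the first elimination binds a variable to a
parameter or to a $\Gamma$-word in the other variable. A second one makes both
variables parameters. The solved form is therefore a conjunction of conditions.
This settles the equations between members of $T$.

For $\exists w\; t = u(w)$, follow the path to an occurrence of $w$ in $u$, and
the same path in $t$. There are three cases.
\begin{itemize}
\item The whole path exists in $t$ and ends in a subterm $t'$. Then $\theta$ is
equivalent to $t = u(t')$, an equation of the kind just considered.
\item The path meets a parameter of $t$ before its end. This determines the value
$c$ of $w$, and $\theta$ is equivalent to $t = u(c)$.
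\item The path meets a variable of $t$, say $x$, before its end. Then $\theta$ is
equivalent to $\exists w\,(x = v(w) \land t(v(w),y) = u(w))$ for a nonempty
$\Gamma$-word $v$. The last equation, in $w$ and $y$, is again of the kind
considered. Its solved form is not empty, since $y$ occurs on one side only. It
is not just $y = c$, since then $u = t(x,c) \circ v$ would not be prime. So it
binds $w$ to a parameter, or binds one of $w,y$ to a $\Gamma$-word in the other.
Each possibility yields a conjunction of conditions on $x$ and $y$.
\end{itemize}
Collect in $C$ and $\Delta$ the parameters and cells used, and take $\ell$ large
enough.
\end{proof}

Enlarging these data, we assume that $\ell$ bounds the depth of the terms in $T$,
and that $C$ contains $\bar c$, the parameters of $T$ and the collisions. We also
assume that $\Delta$ evaluates the constants of $\Sigma$ and the terms of $\Phi$
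that contain neither $x$ nor $y$. We call $b$ a {\em relative} of $a$ if $(a,b)$
satisfies a condition of the third form.

Next we move the witnesses. For each $a \in A$ and $\varphi \in \Phi$ choose $b$
with $\varphi(a,b)$. The requests are the pairs $i = (a,b)$ so obtained. A request
is {\em tied} if $b$ is a relative of $a$. A term of $T$ is {\em attached} to $i$
if it contains $x$, or if $i$ is tied and the term contains $y$.

Let $O_i$ consist of the values at $(a,b)$ of the attached terms, and let $X_i$
consist of the elements within distance $2\ell$ of $O_i$. Let $q_i$ list the
elements of $C$, followed by the values of the other terms of $T$. The colour
records whether $i$ is tied, the equalities between entries of $q_i$, and the
truth values of the predicate atoms of $\Phi$ with no attached argument.

The value of a term determines the values of its variables, and an element has
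boundedly many relatives. So each element lies in boundedly many sets $O_i$, and
we can take $\pi$ from Proposition \ref{move}. Let $K$ be the set of entries of
all tuples $q'_i$. It has bounded size and contains $C$.

Put $b' = b$ if $i$ is tied. Otherwise let $b' \in K$ be the second component of
$\pi(i)$. In either case $b \in C$ implies $b' = b$. For $t \in T$, put
$t[i] = t(a,b)$ if $t$ is attached and $t[i] = t(b')$ if it is not. The {\em
table} consists of the following cells and atoms with truth values:
\begin{enumerate}
\item[(T1)] the $\Gamma$-cells of $A$ and the cells of $\Delta$;
\item[(T2)] for each request $(a,b)$, the cells that evaluate the terms of $T$ at
$(a,b)$, and the predicate atoms of $\Phi$ at $(a,b)$ with their truth values in
$A$;
\item[(T3)] for each request $i = (a,b)$, the cell
$g(t_1[i],\dots,t_n[i]) = t[i]$ for each $t = g(t_1,\dots,t_n)$ in $T$, and, for
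each predicate atom $R(t_1,\dots,t_n)$ of $\Phi$, the atom
$R(t_1[i],\dots,t_n[i])$ with the truth value that $R(t_1,\dots,t_n)$ has at
$(a,b)$.
\end{enumerate}

\begin{proposition}
\label{table}
The table never gives two values to the same left side or atom. Each element is
the value of boundedly many of its cells.
\end{proposition}

\begin{proof}
The items in (T1) and (T2) are true in $A$. So is an item in (T3) that has no
attached argument or no new argument. Consider any other item in (T3), coming
from $i$, with arguments $o \in O_i$ and $e$ new. We use parts (a)--(c) of
Proposition \ref{move}.

By (a) we have $o \notin C$, and by the colour $e \notin C$. Also by (a), the
distance between $o$ and $e$ exceeds $2\ell$. Hence they are not both arguments
of an item in (T1). Suppose both are arguments of an item in (T2), coming from
$j$. By (c) both lie in $q_j$. They are then values of $\Gamma$-words of length at
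most $\ell$ at one element, which is again impossible. Items in (T3) coming from
$j \neq i$ are excluded by (b).

Finally, suppose two items coming from $i$ have this left side. By (a) and the
colour, the corresponding terms or atoms have the same arguments at $(a,b)$. If
they are terms, both are attached. So the two values agree.

An element is the value of at most one cell that is true in $A$. Any other cell of
the table comes from some $i$ and has its value in $O_i$. This proves the second
claim.
\end{proof}

The cells of the table need not form a locally free algebra, so we have to unfold
them. The obstacle is that elements close to $C$ cannot be copied. Let $C^+$ be
the set of elements within distance $\ell$ of $C$. The {\em rank} $\rk(a)$ is the
least number of steps leading from $a$ into $C^+$, where a step passes from an
argument of a cell of the table to its value. It is $\infty$ if there is no such
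sequence. By Proposition \ref{table}, the number of elements of rank at most $n$
is computably bounded in $\psi$ and $n$.

Fix a number $N$, to be chosen later. Let $Z$ be the set of requests $(a,b)$ with
$\rk(a) \le N + \ell$. Let $D$ consist of $K$ and the values of the terms of $T$
at the requests in $Z$. Then $|D|$ is computably bounded in $\psi$ and $N$. Let
$B_0$ be the union of the components of the $\Gamma$-graph that meet $D$. Its
cells are the $\Gamma$-cells at its elements, the cells of $\Delta$, and the cells
in (T2) coming from $Z$. All of them are true in $A$, so $B_0$ is locally free.
Let $B$ be its free completion.

The set $B_0$ is closed in $B$ under $\Gamma$-words and under passing from values
to arguments. So no edge joins $B_0$ to its complement, and on $B_0$ the
$\Gamma$-graphs of $A$ and $B$ coincide. For the same reason, unifying
$u(x) = u'(y)$ with $u,u' \in \Gamma$ produces only parameters in $B_0$. Hence
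all collisions of $B$ lie in $B_0$. Also $B \neq B_0$, by Proposition
\ref{graph}(b), since $B_0$ is infinite and all but finitely many of its cells are
$\Gamma$-cells.

\begin{proposition}
\label{approx}
The predicates can be interpreted on $B$ so that the following holds. For every
$e \in B$ of height at most $N$ and every $\varphi \in \Phi$ there is a witness
$e'$ with $B \models \varphi(e,e')$. Moreover, $e'$ is a relative of $e$, or
$e' \in K$, or else $e \in B_0$ and $e' \in D$.
\end{proposition}

\begin{proof}
By Proposition \ref{graph}(b), $A$ has infinitely many roots. Choose a root $r_0$
of rank above $N$. Define $h : B \to A$ by induction on height.
\begin{itemize}
\item On $B_0$ it is the identity.
\item If $e = u(w) \notin B_0$ with $u \in \Gamma$, then $h(e) = u(h(w))$.
\item Let $e = g(e_1,\dots,e_n) \notin B_0$ be a root. If the table has a cell
$g(h(e_1),\dots,h(e_n)) = m$, where $m$ is a root of $A$ and
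$\hg(e) + \rk(m) > N$, then $h(e) = m$. Otherwise $h(e) = r_0$.
\end{itemize}
Thus $h$ commutes with $\Gamma$-words and sends roots outside $B_0$ to roots.
Moreover,
$$\hg(e) + \rk(h(e)) > N \quad \mbox{for all } e \notin B_0. \eqno(*)$$
For roots this holds by definition. Passing from $w \notin B_0$ to $u(w)$, where
the variable occurs in $u$ at depth $\delta$, raises the height by at least
$\delta$ and lowers the rank of the image by at most $\delta$. So $(*)$ follows by
induction.

Let $R(e_1,\dots,e_n)$ hold in $B$ if and only if the table declares
$R(h(e_1),\dots,h(e_n))$ true.

Let $\hg(e) \le N$ and $a = h(e)$, and let $i = (a,b)$ be the request chosen for
$a$ and $\varphi$. If $e \in B_0$ and $i \in Z$, take $e' = b \in D$. The terms
have the same values as in $A$, and the atoms have the same truth values by (T2).
From now on assume that we are not in this case.

If $i$ is not tied, or if $e \in B_0$, take $e' = b'$. If $i$ is tied and
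$e \notin B_0$, then $a \notin C^+$ by $(*)$. The ball of radius $\ell$ around $a$
then contains no collision, so it is a tree. At each element of the ball of radius
$\ell$ around $e$, the map $h$ is a bijection on incident edges. It is therefore an
isomorphism between the two balls. Let $e'$ be the element corresponding to $b$.

In all cases $h(e') = b'$, and $e'$ is a relative of $e$ or lies in $K$. Every
condition true of $(a,b)$ in $A$ is true of $(e,e')$ in $B$. Indeed, $a \in C$
forces $e \in B_0$ and $e = a$. If $b \in C$, then $i$ is not tied or $a \in C^+$,
and either way $e' = b$. Conditions of the third form occur only for tied
requests, and are preserved by the choice of $e'$. By Proposition \ref{cond}, the
equations true at $(a,b)$ are true at $(e,e')$. By the same proposition, if $t$ is
mixed and $t(e,e')$ is a root, then $t(a,b)$ is a root.

We claim that $h(t(e,e')) = t[i]$ for all $t \in T$. This is clear for parameters
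and $\Gamma$-words. Let $t = g(t_1,\dots,t_n)$ be mixed, and put $d = t(e,e')$ and
$d_k = t_k(e,e')$. By induction and (T3), the table contains the cell
$$g(h(d_1),\dots,h(d_n)) = m, \quad \mbox{where } m = t[i] = t(a,b).$$
We show that $h(d) = m$.
\begin{itemize}
\item If $d \in B_0$, then $g(d_1,\dots,d_n) = d$ is a cell of $B_0$. It belongs
to the table and is fixed by $h$, so $m = d$ by Proposition \ref{table}.
\item If $d = u(w) \notin B_0$ with $u \in \Gamma$, then the displayed left side is
that of the $\Gamma$-cell for $u$ at $h(w)$. So $m = u(h(w)) = h(d)$, again by
Proposition \ref{table}.
\item If $d \notin B_0$ is a root, then $m$ is a root. Let $x$ occur in $t$ at
depth $\delta \le \ell$. By (T2), $\rk(m) \ge \rk(a) - \delta$. If $e \notin B_0$,
then $\hg(d) \ge \hg(e) + \delta$, and $(*)$ gives $\hg(d) + \rk(m) > N$. If
$e \in B_0$, then $i \notin Z$, so $\rk(m) > N$. In both cases $h(d) = m$ by
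definition.
\end{itemize}
By the claim and (T3), each predicate atom has the same truth value at $(e,e')$ as
at $(a,b)$. Hence $B \models \varphi(e,e')$.
\end{proof}

It remains to provide witnesses for the elements of greater height. Here it is
essential that $K$ does not depend on $N$, although $D$ does.

\begin{proposition}
\label{pump}
For some bounded $N$, the predicates of $B$ can be reinterpreted so that every
element has, for every $\varphi \in \Phi$, a witness that is a relative of it or
lies in $D$.
\end{proposition}

\begin{proof}
Let $K_1 \subseteq B_0$ consist of the values $t(k)$, where $k \in K$ and $t \in T$
does not contain $x$. Let $U_1$ consist of the following contexts:
\begin{itemize}
\item $t(v(x),v'(x))$, where $t \in T$ is not a parameter and $v,v'$ are
$\Gamma$-words of total length at most $\ell$;
\item $t(x,k)$, where $t \in T$ contains $x$ and $k \in K$.
\end{itemize}
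Their parameters lie in $K_1$. Let $\ell_1 \ge \max(\ell,3)$ bound their depth,
and put $\Gamma_1 = \Gamma(U_1) \supseteq \Gamma$. In this proof words, edges,
roots and collisions refer to $\Gamma_1$, while relatives still refer to
$\Gamma$.

Unification builds each collision from elements of $B_0$ by boundedly many
applications of constructors. So there is a bounded $n_0 \ge \ell_1$, independent
of $N$, such that all collisions have height at most $n_0$. Call an element {\em
high} if its height exceeds $n_0$, and {\em low} otherwise. A {\em top} is a high
element with no edge coming from a high element. Each high element is $\rho(d)$
for a unique top $d$ and a unique word $\rho$. We say that it lies at {\em depth}
$|\rho|$ in the {\em cone} of $d$.

Let $H_j$ be the set of high elements of height at most $n_0 + j\ell_1$. Every top
that is not a root lies in $H_1$. There is also a root $r_1 \in H_1$. Indeed, take
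$e$ of height $1$ and $n > \ell_1$. Then $e$ and $s^n(e)$ are not values of
contexts of depth at most $\ell_1$ at a common element. So
$f(e,s^n(e),\dots,s^n(e))$ is a root of height $n+2$, and we may take $n = n_0+1$.

A {\em pattern} is an expression $\alpha = R(\sigma_1,\dots,\sigma_n)$ in which
each $\sigma_k$ is an element of $K_1$ or a word of length at most
$\ell + \ell_1$, and at least one is a word. Applying its words to $d \in B$ gives
an atom $\alpha(d)$. The {\em window} of $d$ records the truth value of $\alpha(d)$
for all patterns $\alpha$, under the interpretation of Proposition \ref{approx}.
The number of windows has a computable bound $W$ that is independent of $N$. Put
$$N = n_0 + (W + \ell)\ell_1.$$

For some $j$ with $1 \le j \le W$, the sets $H_j$ and $H_{j+1}$ exhibit the same
windows. Define a map $\mu$ from the high elements to $H_j$. For a top $d$, put
$\mu(d) = r_1$ if $d$ is a root and $\mu(d) = d$ otherwise. For high $d$ and
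$u \in \Gamma_1$, let $\mu(u(d))$ be an element of $H_j$ with the same window as
$u(\mu(d)) \in H_{j+1}$.

For every high $d$ and every pattern $\alpha$, give $\alpha(d)$ the old truth value
of $\alpha(\mu(d))$. Leave all other atoms unchanged. To see that this is well
defined, let $\alpha(d)$ and $\alpha'(d')$ be the same atom, with $d,d'$ high. The
two patterns have words in the same places, because $K_1$ is low. So, up to
symmetry, $d' = \rho(d)$ for a word $\rho$, and $\alpha$ arises from $\alpha'$ by
composing each word with $\rho$. If $\rho$ is a single prime $u$, then
$\alpha(\mu(d))$ is $\alpha'(u(\mu(d)))$, which has the same truth value as
$\alpha'(\mu(d'))$. The general case follows by induction on $|\rho|$.

Now fix $\varphi \in \Phi$ and $e \in B$. Suppose first that $e = \rho(d)$, where
either $d$ is high and $|\rho| = \ell$, or $d$ is a top that is a root and
$|\rho| < \ell$. The element $\hat e = \rho(\mu(d))$ is high and has height at most
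$N$. So it has a witness under the old interpretation. This witness is some
$k \in K$, or it is $v'(w)$, where $\hat e = v(w)$ and $|v| + |v'| \le \ell$. In
the second case, uniqueness of incoming edges gives $\rho = v \circ \rho'$ and
$w = \rho'(\mu(d))$ for some word $\rho'$.

As the witness for $e$ take $k$ or $v'(\rho'(d))$, respectively. Each term of $T$
then either has the same value in $K_1$ for $\hat e$ and for $e$, or has the values
$\sigma(\mu(d))$ and $\sigma(d)$ for a word $\sigma$ of length at most
$\ell + \ell_1$. Distinct words take distinct high values at a high element, so
true equations are preserved. The new truth value of each predicate atom for $e$ is
its old truth value for $\hat e$. Hence $\varphi$ holds.

Otherwise $e$ is low, or it lies at depth less than $\ell$ in a cone whose top is
not a root. Then $\hg(e) \le N$, and we show that its old witness still works. If
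$e \in B_0$, the witness is in $B_0$ too. All terms then have low values and no
atom is changed.

If $e \notin B_0$, there is $w$ such that $e$ is the value of a word at $w$, and
every term has its value in $K_1$ or of the form $\sigma(w)$ with
$|\sigma| \le \ell_1$. Any high value $\sigma(w)$ lies at depth at most
$\ell + \ell_1$ in a cone whose top is not a root. Indeed, if $w$ is high, it lies
in the cone of $e$ at depth less than $\ell$. If $w$ is low, the path from $w$
enters the cone through its top. So an atom of $\varphi$ that has the form
$\alpha(d)$ with $d$ high also has the form $\alpha_0(d_0)$, where $d_0$ is a top
with $\mu(d_0) = d_0$. Its truth value is unchanged.
\end{proof}

\begin{theorem}
\label{two}
Satisfiability and Herbrand satisfiability are decidable for sentences
$\exists \bar z \bigwedge_{\varphi \in \Phi} \forall x\, \exists y\, \varphi$ over
any finite $\Sigma$, where the formulas $\varphi$ are quantifier-free and contain
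no uninterpreted function symbols.
\end{theorem}

\begin{proof}
By Proposition \ref{sound} and Theorem \ref{tw}, it suffices to show that a
(Herbrand) satisfiable $\psi$ has a (Herbrand) certificate of bounded tree-width.
Start from a model $A$, take $B$ and $D$ from Proposition \ref{pump}, and fix
witnesses as described there. Since $N$ is bounded, so is $|D|$. Define $K_2$,
$U_2$ and $\Gamma_2$ in the same way as $K_1$, $U_1$ and $\Gamma_1$, with $D$ in
place of $K$. Then $C \subseteq K_2 \subseteq B_0$.

Let $P$ have the elements of $B$, but only the $\Gamma_2$-cells and the cells of
$\Delta$. Keep true only those true atoms that occur in some $\varphi(e,e')$, with
$e'$ the witness fixed for $e$ and $\varphi$. All terms of $\varphi(e,e')$ are
defined in $P$, by the choice of $U_2$ and $\Delta$, and $\varphi(e,e')$ holds.
Every cell and every true atom lies in the union of $K_2$ and a ball of bounded
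radius in the $\Gamma_2$-graph. By Proposition \ref{graph}(c), the tree-width of
$P$ is bounded.

The construction of $r_1$ above gives $\Gamma_2$-roots of arbitrarily large height.
Take one, $r \notin B_0$, whose height exceeds that of every $\Gamma_2$-collision.
Let $Q$ be the set of values of $\Gamma_2$-words at $r$. Then $Q$ is a whole
component of the $\Gamma_2$-graph, it is disjoint from $B_0$, and $r$ is its only
element that is not a value in $P$. A $\Gamma_2$-cell at $w$ has its value and at
least one argument in the component of $w$. Its other arguments lie in that
component or in $B_0$. So $P$ is a certificate.

If $A$ is the Herbrand algebra, then $B_0$, $B$ and $P$ are well-founded. The
constants are defined by $\Delta$, and $s$ is total because it is a
$\Gamma$-word. So $P$ is a Herbrand certificate.
\end{proof}

\section{The Classification}

The negative results are reductions from the domino problem \cite{berger}, in the
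following form. Given a set of {\em admissible} $n \times n$ matrices over
$\{0,1\}$, it is undecidable whether $\mathbb N^2$ has a $\{0,1\}$-colouring all of
whose $n \times n$ blocks are admissible. (Tiles are reduced to two colours in the
usual way. Draw each as a large square of zeros, carrying a $2 \times 2$ corner
mark and one isolated $1$ whose position names the tile.) For formulas
$\beta_{ij}$ with $0 \le i,j < n$, let $\Adm(\beta_{ij})$ be the Boolean
combination saying that the matrix of their truth values is admissible.

\begin{proposition}
\label{undec}
Satisfiability and Herbrand satisfiability are undecidable for each of the
following classes:
\begin{enumerate}
\item[(a)] prefix $\forall\forall$ and one binary predicate, over any $\Sigma$;
\item[(b)] prefix $\forall\forall$ and one unary predicate, over any $\Sigma$ that
is not unary;
\item[(c)] prefix $\forall\exists\exists$ and one unary predicate, over any
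$\Sigma$ that is not unary;
\item[(d)] prefix $\forall$ and one uninterpreted unary function symbol, over any
$\Sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $f$ be a constructor of largest arity and put $s(x) = f(x,\dots,x)$. In (b)
and (c) put $\langle x,y \rangle = f(x,y,\dots,y)$. Let $H$ be the algebra of
ground terms, formed with one extra generator if $\Sigma$ has no constant. Each
$a \in H$ is $s^i(r)$ for a unique $i$ and a unique $r$ outside the range of $s$.
We write $|a| = i$. In each case we give a sentence such that any model satisfying
$CET$ yields an admissible colouring, and any admissible colouring yields a model
on $H$.

(a) Take $\forall x \forall y\; \Adm(R(s^i(x),s^j(y)))$. In a model, fix $a$ and
colour $(i,j)$ by the truth value of $R(s^i(a),s^j(a))$. Conversely, let $R(a,b)$
be the colour of $(|a|,|b|)$.

(b) Replace $R(x,y)$ in (a) by $p(\langle x,y \rangle)$.

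(c) Abbreviate $p(\langle x,x \rangle)$ to $M(x)$, and
$p(\langle \langle y,z \rangle, s(\langle y,z \rangle) \rangle)$ to $R(y,z)$. The
two terms have disjoint ranges, so $M$ and $R$ can be chosen independently. Take
\begin{multline*}
\forall x \exists y \exists z\, \big[ M(\langle x,x \rangle) \land \big( M(x) \to
x = \langle y,z \rangle \land M(\langle s(y),z \rangle) \land
M(\langle y,s(z) \rangle) \\
{} \land \Adm(R(s^i(y),s^j(z))) \big) \big].
\end{multline*}
In a model, $M$ holds of all $\langle s^i(a),s^j(a) \rangle$, so we obtain a
colouring as in (a). Conversely, let $M$ be the set of all pairs
$\langle a,b \rangle$ and define $R$ as in (a).

(d) Let $g$ be the uninterpreted symbol. Write $M(x)$ for $g(x) = x$ and
$\kappa(x)$ for $g(s^3(x)) = x$. Put $\lambda(x) = g(s(x))$ and
$\nu(x) = g(s^2(x))$. The sentence says that, for all $x$, exactly one of
$M(x),\dots,M(s^3(x))$ holds, and
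$$M(x) \to M(\lambda(x)) \land M(\nu(x)) \land \lambda(\nu(x)) = \nu(\lambda(x))
\land \Adm(\kappa(\lambda^i(\nu^j(x)))).$$
In a model, take $a$ with $M(a)$ and colour $(i,j)$ by
$\kappa(\lambda^i(\nu^j(a)))$. Conversely, identify the elements $a \in H$ for
which $|a|$ is divisible by $4$ with the points of $\mathbb N^2$. For such $a$ put
$g(a) = a$. Let $g(s(a))$ and $g(s^2(a))$ be its right and upper neighbours, and
let $g(s^3(a))$ be $a$ or $s(a)$ according to its colour.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{main}
Let $\Sigma$ be a finite set of constructors, not all of them constants. Let $V$ be
a finite set of uninterpreted symbols of positive arity, and let $\Pi$ be a
quantifier prefix. Satisfiability modulo $CET$ is decidable for the prenex
sentences with equality over $\Sigma \cup V$ that have prefix $\Pi$ if and only if
one of the following holds:
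\begin{enumerate}
\item $\Pi$ has no universal quantifier;
\item $V$ is empty;
\item $\Sigma$ is unary and $V$ consists of unary predicates;
\item $\Sigma$ is unary, $V$ consists of predicates, and $\Pi$ is in
$\exists^*\forall\exists^*$;
\item $V$ consists of predicates, and $\Pi$ is in $\exists^*\forall$ or
$\exists^*\forall\exists$.
\end{enumerate}
A single algorithm, taking $\Sigma$ and the sentence as input, covers all five
cases. If $\Sigma$ contains a constant, the same holds for Herbrand
satisfiability.
\end{theorem}

\begin{proof}
Case 2 is the decidability of the theory of locally free algebras and of the theory
of the Herbrand algebra \cite{malcev, maher}. Case 1 reduces to it. Replace each
application of an uninterpreted function symbol by a new existential variable, try
all truth values for the predicate atoms, and require that equal arguments give
equal results. Cases 3 and 4 follow from Theorem \ref{unary}, and case 5 from
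Theorem \ref{two}.

Suppose that none of the cases holds. We may add unused quantifiers and simulate a
symbol by one of larger arity, so it suffices to find one of the classes of
Proposition \ref{undec}. The prefix contains $\forall$, and $V$ is not empty. If $V$
contains a function symbol, (d) applies. Otherwise, if $\Sigma$ is unary, then $V$
has a predicate of arity at least two and $\Pi$ has two universal quantifiers, so
(a) applies. If $\Sigma$ is not unary, then $\Pi$ contains $\forall\forall$ or
$\forall\exists\exists$ as a subsequence, so (b) or (c) applies.
\end{proof}

Theorem \ref{two} also applies to programs outside the monadic languages, with
clauses such as $p(x) \gets q(f(x,y)),\, p(f(g(x),y))$. For a definite program $P$
and a definite query $G$, the relation $comp(P) \models \lnot G$, where $comp(P)$
is Clark's completion, expresses finite failure under a fair selection rule
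\cite{jaffar}.

\begin{corollary}
It is decidable whether $comp(P) \models \lnot G$, for definite queries $G$ and
definite programs $P$ with unary predicates and arbitrary function symbols, provided
that each clause has at most one variable, or has two variables and a head of the
form $p(x)$.
\end{corollary}

\begin{proof}
The `only if' half of the completed definition of each predicate has the form
$\forall x \exists y\, \varphi$, and $G$ is existential. So Theorem \ref{two}
decides whether these halves and $G$ have a common model satisfying $CET$. In such a
model the predicates form a post-fixed point of the monotone immediate consequence
operator. They can therefore be enlarged to a fixed point. This gives a model of
$comp(P)$ in which $G$ is still true.
\end{proof}

\section{Conclusion}

We have located the boundary of decidability, but not the complexity of the two new
classes. Our algorithms pass through monadic second-order logic with a large bound
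on the tree-width, and we make no claim that they are optimal or practical. For
$\exists^*\forall\exists$, the first thing to determine is how deep into the
subterms of the leading variables a sentence can really reach. The classification
assumes that equality is available and that constructors are the only interpreted
function symbols. The corresponding questions for Herbrand models without equality,
and for languages with selector functions, are not treated here.

\end{document}
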